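# On the Value of Pairwise Causal Background Knowledge in the Design of Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Zhao, Liu and He (2022) decomposed pairwise causal background knowledge into a maximally partially directed acyclic graph (MPDAG) and a residual set of direct causal clauses. They proved that the residual clauses never make a causal effect identifiable. We determine what these clauses are worth when experiments are possible. If the experiments must be fixed in advance, they are again worth nothing: exactly the same designs identify the DAG with and without them. If the experiments are chosen adaptively, they can lower the worst-case number of single-variable interventions from linear in the number $n$ of variables to two. Our main result is that such savings can always be realized, up to a logarithmic factor. Let $\nu$ be the least number of interventions that, together with the knowledge, would certify the true DAG. We characterize $\nu$ and give a deterministic polynomial-time algorithm that learns the DAG with $O(\nu\log(2+\rho/\nu))$ interventions, where $\rho<n$ is a clique count of the observational graph. The bound is optimal for all $\nu$ and $\rho$, even among randomized algorithms. Earlier guarantees for learning the whole DAG refer to the cost of certification without knowledge, which can exceed $\nu$ by a factor of order $n$.

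## 1 Introduction

Knowing that one variable causes another often says that one of several edges has a certain direction, without saying which. Suppose that $a$ is known to cause $y$, and that every path from $a$ to $y$ begins with $a-b$ or $a-s$. Observational data may leave both edges undirected. If an experiment on $s$ later reveals $s\to a$, then $a\to b$ follows at no further cost.

Fang et al. (2022) represented such knowledge by *direct causal clauses*. They split any consistent set of direct, ancestral and non-ancestral statements into an MPDAG (Meek, 1995) and a residual set of clauses, and showed that the MPDAG alone decides which causal effects are identifiable. This paper asks how many experiments the residual clauses save, and whether an investigator who does not know the true DAG can collect the saving.

Without background knowledge, the cost of experiments is well understood. A design fixed in advance must cut every undirected edge (see Shanmugam et al., 2015). Choo, Shiragur and Bhattacharyya (2022) proved that the number $\nu_\varnothing$ of single-variable interventions needed to verify a DAG is the vertex cover number of its covered edges. They also gave an adaptive algorithm using $O(\nu_\varnothing\log n)$ interventions. Squires et al. (2020) had obtained a ratio logarithmic in the number of maximal cliques for a subclass of chordal graphs. Choo, Gouleakis and Bhattacharyya (2023) allow possibly wrong advice, including an MPDAG, and their benchmark is still $\nu_\varnothing$.

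These algorithms intervene on whole cliques. They can afford to, because an undirected clique of size $\omega$ forces $\nu_\varnothing\ge\lfloor\omega/2\rfloor$ (Squires et al., 2020). With background knowledge this inequality fails. One might instead treat the edges left undirected as targets of a subset search, for which Shiragur, Zhang and Uhler (2023) gave a randomized algorithm. That benchmark does not use the clauses, however, and for deterministic subset search the competitive ratio can be linear (Choo and Shiragur, 2023).

We first show that the DAGs satisfying the knowledge are connected by covered edge reversals. This identifies the verification number $\nu$ and shows that non-adaptive designs depend only on the MPDAG. These steps adapt the arguments of Chickering (1995) and Choo et al. (2022). We then give the main result, a deterministic algorithm whose cost is within an optimal logarithmic factor of $\nu$. To our knowledge, this guarantee is new even when the knowledge consists only of directed edges.

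### 1.1 Causal Graphical Models

We assume that there are no hidden variables and no selection bias. The parents, ancestors and descendants of $v$ in a DAG $D$ are $pa_D(v)$, $an_D(v)$ and $de_D(v)$, and the last two include $v$. We omit the subscript for the true DAG. A set is *ancestral* if it contains the parents of its elements. We write $N(v)$ for the neighbors of $v$, $N(Z)$ for the vertices outside $Z$ with a neighbor in $Z$, and $D[S]$ for an induced subgraph.

A Markov equivalence class $[G^*]$ is represented by its CPDAG $G^*$. The chain components of $G^*$ are connected chordal graphs. The members of $[G^*]$ arise by orienting each component independently, without directed cycles or v-structures (Andersson et al., 1997). An edge $x\to y$ is *covered* if $pa(y)=pa(x)\cup\{x\}$. Reversing an edge gives a Markov equivalent DAG exactly when the edge is covered (Chickering, 1995).

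### 1.2 Direct Causal Clauses

A direct causal clause (DCC) $t\xrightarrow{\rm or}S$ states that its *tail* $t$ has a child in its *head set* $S$. For a set $K$ of DCCs, $[G^*,K]$ consists of the DAGs in $[G^*]$ that satisfy $K$. We assume throughout that it contains the true DAG. Its MPDAG $H$ directs exactly the edges on which all members agree, and $[H]$ consists of the DAGs in $[G^*]$ containing these directed edges. We use the following results of Fang et al. (2022, Sections 3 and 4).

- **(F1)** Given $G^*$, direct, ancestral and non-ancestral constraints can be converted into equivalent DCCs in polynomial time. In particular, "$x$ causes $y$" becomes $x\xrightarrow{\rm or}S$, where $S$ is the set of neighbors of $x$ on chordless undirected or partially directed paths from $x$ to $y$.
- **(F2)** One may assume that every head of a clause is joined to its tail by an undirected edge of $G^*$.
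- **(F3)** One can compute in polynomial time both $H$ and a *residual set* $K_{\rm res}$ of DCCs such that $[G^*,K]$ consists of the members of $[H]$ satisfying $K_{\rm res}$.

### 1.3 Experiments

We use the standard model of ideal interventions (Hauser and Bühlmann, 2012; Choo et al., 2022). An experiment on a vertex set $S$ reveals the direction of every edge that it *cuts*, that is, every edge with exactly one end in $S$. A *query* is an experiment on a single vertex $v$, and it reveals $pa(v)$.

**Definition 1 (Verification).** A *design* is a family of experiments. It *verifies* $D\in[G^*,K]$ if no other member agrees with $D$ on all cut edges. It *identifies* the class if it verifies every member. The *verification number* $\nu_K(D)$ is the least number of queries that verify $D$. We write $\nu_H(D)$ for the same number in the class $[H]$.

An adaptive strategy that is always correct makes at least $\nu_K(D)$ queries when the truth is $D$.

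Section 2 treats verification and non-adaptive designs, and Section 3 presents the adaptive algorithm. The proofs are given in the appendix.

## 2 A Graphical Characterization of Verifying Designs

**Definition 2 (Free Edge).** An edge of $D\in[G^*,K]$ is *free* if reversing it gives another member of $[G^*,K]$.

**Theorem 1.** *If two members of $[G^*,K]$ differ on $\delta$ edges, then $\delta$ successive reversals of free edges transform one into the other.*

For $K=\varnothing$ this is Chickering's theorem. With residual clauses, some shortest sequences of covered reversals leave the class, and Theorem 1 says that at least one does not.

**Theorem 2.** *Let $D\in[G^*,K]$.*

1. *A design verifies $D$ if and only if it cuts every free edge of $D$.*
2. *The free edges form a forest, and $\nu_K(D)$ is the size of a maximum matching in this forest.*
3. *$\nu_K(D)\le\nu_H(D)\le\nu_K(D)+|K_{\rm res}|$.*
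4. *A design identifies $[G^*,K]$ if and only if it cuts every undirected edge of $H$. Hence $[G^*,K]$ and $[H]$ are identified by the same designs.*

By the last statement, residual clauses cannot make a non-adaptive identifying design cheaper, whatever the costs or the permitted sizes of experiments. Adaptive experiments behave differently.

**Example 1.** Let $G^*$ be the undirected graph formed by $k$ disjoint paths $a_i-b_i-y_i$ and a vertex $s$ adjacent to all other vertices. Suppose that $a_i$ is known to cause $y_i$ for each $i$. By (F1), $K$ consists of the clauses $a_i\xrightarrow{\rm or}\{s,b_i\}$.

Considering each possible source shows that there are $3k+1$ members. One of them, $D_0$, orders every block as $(s,a_i,b_i,y_i)$. Each of the others changes the order of exactly one block, to
$$(a_i,s,b_i,y_i),\qquad(a_i,b_i,s,y_i)\qquad\text{or}\qquad(b_i,a_i,s,y_i).$$
The undirected part of $H$ therefore consists of the $k$ triangles $\{s,a_i,b_i\}$, whose vertex cover number is $k+1$.

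Given $K$, a query at $s$ leaves at most two members, and one more query decides between them. Given only $H$, the $k$ disjoint edges $a_i\to b_i$ of $D_0$ are free. The worst-case numbers of queries are as follows.

| | MPDAG only | MPDAG and residual clauses |
|---|---|---|
| Non-adaptive | $k+1$ | $k+1$ |
| Adaptive | at least $k$ | at most $2$ |

## 3 Polynomial-Time Adaptive Algorithms

Let $r(C)$ be the number of maximal cliques of a chain component $C$ of $G^*$, and put $\rho=\sum_C(r(C)-1)$. A chordal graph has no more maximal cliques than vertices, so $\rho<n$.

**Theorem 3.** *Given $G^*$ and $K$, the deterministic polynomial-time Algorithm 3 finds every $D\in[G^*,K]$. Let $\nu=\nu_K(D)$, which the algorithm does not know. It makes no query if $\nu=0$, and otherwise at most*
$$16\,\nu\,\bigl(5+\log_2(1+\rho/\nu)\bigr)$$
*queries.*

**Theorem 4.** *For all integers $\nu\ge1$ and $\rho\ge0$, there is a class with parameter $\rho$ whose members all have verification number $\nu$, and on which every always-correct randomized strategy makes at least $\nu\log_3(2+\lfloor\rho/\nu\rfloor)$ queries in expectation for some member.*

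The optimal guarantee is thus $\Theta(\nu\log(2+\rho/\nu))$. The next example shows why it cannot be reached by querying whole cliques, even cliques of undirected edges of $H$.

**Example 2.** Take the complete graph on $z,v_1,\dots,v_k$ with the clauses $v_i\xrightarrow{\rm or}\{z,v_{i+1}\}$ for $i<k$. Every order ending in $z$ is allowed, and so is $(z,v_1,\dots,v_k)$. Hence $H$ has no directed edge. Yet the latter order has the single free edge $z\to v_1$, so its verification number is $1$.

### 3.1 Pieces and Cores

An *instance* $I=(U,K)$ consists of a connected chordal graph $U$ on a vertex set $V$ and a consistent set of DCCs whose heads are adjacent to their tails. By (F2), $[G^*,K]$ is a product of instances, one for each chain component. An instance is *open* if it has more than one member. By (F3) this can be tested in polynomial time. By Theorem 1 it holds exactly when the true member $D$ has a free edge.

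For $S\subseteq V$, let $r(S)$ be the number of maximal cliques of $U[S]$, and let $c(S)$ be the number of maximal cliques of $U$ that meet $S$.

**Definition 3 (Removable Set).** A subset of $N(v)$ is *admissible* for $v$ if it is a clique and does not contain the head set of any clause with tail $v$. A vertex $v\in R$ is a *potential leaf* of $R$ if $N(v)\cap R$ is admissible for $v$. A *removal sequence* is a sequence $v_1,\dots,v_j$ in which each $v_i$ is a potential leaf of $V\setminus\{v_1,\dots,v_{i-1}\}$. Its vertex set is called *removable*.

The members of an instance are the acyclic orientations in which all parent sets are admissible. Potential leaves were introduced by Fang et al. (2022) to test consistency.

Join each vertex that has parents in $D$ to the last of them. This gives a rooted spanning tree $T$ with the same ancestor relation as $D$ (Lemma 1). The *pieces* of a set $Q$ of queried vertices are the vertex sets of the components of $T-Q$.

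**Proposition 1.** *The answers to the queries in $Q$ determine the pieces and the direction of every edge that is not inside a piece. For each piece $W$, one can construct in polynomial time an instance $I_W$ on $U[W]$ that has $D[W]$ as a member. The tree of $D[W]$ is $T[W]$, and its free edges are the free edges of $D$ inside $W$.*

In particular, $D$ is known once no piece is open. The following notion measures progress toward this state.

**Definition 4 (Core).** In an open instance, a *core* is a vertex set that is connected in $T$ and contains an end of every free edge of $D$. A set of queries is *productive* if it meets every core.

The algorithm cannot see the cores. We will show that a productive set can nevertheless be found by binary search, and that $2\nu-1$ productive sets suffice.

The search passes to smaller instances of two kinds. The first kind is $I_W$. For the second, let $Z$ be connected and removable, and put $X=Z\cup N(Z)$. The instance $I\langle Z\rangle$ has the graph $U[X]$. Its clauses are the clauses of $I$ that lie inside $X$, together with the directed edges of the MPDAG of $I$ that lie inside $X$. It has $D[X]$ as a member, and a query in $I$ also answers the same query in $I\langle Z\rangle$.

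**Proposition 2.**

1. *If $W$ is an open piece of $Q$ and $Q'$ is productive for $I_W$, then $Q\cup Q'$ is productive for $I$.*
2. *Let $Z$ be connected and removable, and suppose that an edge of $D$ leaves $Z$. Then $I\langle Z\rangle$ is open, and every productive set for $I\langle Z\rangle$ is productive for $I$.*

The second statement is the central one. The instance $I\langle Z\rangle$ may have many free edges that are not free in $I$, so solving it could cost far more than $\nu$. A single productive set for it still yields progress in $I$.

### 3.2 Algorithms for Finding Productive Sets

> **Algorithm 1.** Probe$(I,m)$, where $1\le m<r(V)$.
>
> 1. Set $E=\varnothing$. While $V\setminus E$ has a potential leaf $x$ whose component $Z_x$ in $U[E\cup\{x\}]$ satisfies $c(Z_x)\le m$, add $x$ to $E$.
> 2. Set $R=V\setminus E$. Query two potential leaves of $R$, or the only one if it is unique.
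> 3. If a queried vertex has a parent in $E$, return Narrow$(Z)$, where $Z$ is the component of $U[E]$ containing that parent.
> 4. Otherwise, if a queried vertex $x$ has $pa(x)=N(x)\cap R$, return Split$(x)$.
> 5. Otherwise return Done.

**Proposition 3.** *The outcomes of Algorithm 1 have the following properties.*

1. *After* Narrow$(Z)$*, the set $Z$ satisfies the hypotheses of Proposition 2(2), and $r(Z\cup N(Z))\le m$.*
2. *After* Split$(x)$*, every piece $W$ of $\{x\}$ has $r(W)\le m$, except possibly one, which has $r(W)\le r(V)-m$.*
3. *After* Done*, the queried vertices form a productive set.*

> **Algorithm 2.** Advance$(I)$, where $I$ is open.
>
> 1. If $U$ is complete:
>    - (a) Starting from $R=V$, delete the potential leaf of $R$ as long as it is unique. Then query two potential leaves of $R$.
>    - (b) If these two queries leave an open piece $W$, perform (a) in $I_W$. Otherwise $D$ is known; query both ends of one of its free edges.
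> 2. If $U$ is not complete, run Probe$(I,\lfloor r(V)/2\rfloor)$.
>    - After Done, stop.
>    - After Narrow$(Z)$, run Advance$(I\langle Z\rangle)$.
>    - After Split, if the queries of the probe leave an open piece $W$, run Advance$(I_W)$ for one such piece. Otherwise $D$ is known; query both ends of one of its free edges.

**Proposition 4.** *Algorithm 2 makes at most $2\lceil\log_2r(V)\rceil+4$ queries, and they form a productive set.*

Removal sequences form an antimatroid, and step 1(a) resembles the way Berendsohn (2025) sorts under antimatroid constraints. That work counts pairwise comparisons against the logarithm of the number of allowed orders, whereas our benchmark depends on the true DAG.

### 3.3 An Algorithm for Learning the DAG

Repeating Algorithm 2 on open pieces already finds $D$ with at most $(2\nu-1)(2\lceil\log_2n\rceil+4)$ queries when $\nu\ge1$. To obtain the sharper bound of Theorem 3, we lower the threshold $m$ as the work proceeds.

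> **Algorithm 3.** Start with the chain components of $G^*$ as the pieces. For $k=1,2,4,\dots$, set $m=\max\{1,\lceil\rho/k\rceil\}$ and perform the following step $2k$ times.
>
> 1. If no piece is open, return $D$. Otherwise choose an open piece $W$.
> 2. If $r(W)\le m$, run Advance$(I_W)$. Otherwise run Probe$(I_W,m)$, and after Narrow$(Z)$ also run Advance$(I_W\langle Z\rangle)$.
> 3. Replace $W$ by the pieces, in $I_W$, of the vertices just queried.

## 4 Discussion

Residual clauses affect neither the identifiability of causal effects, as Fang et al. (2022) showed, nor the non-adaptive designs that identify the DAG. For adaptive experiments they can save a factor of order $n$, and Algorithm 3 collects this saving up to an unavoidable logarithmic factor.

The form of the clauses matters. On the path $a-b-c$, the statement "$a$ causes $c$ or $c$ causes $a$" leaves two DAGs and no free edge, so Theorems 1 and 2 fail for it. Theorem 3 fails for disjunctions of edges with different tails. Take $k$ disjoint edges $a_i-b_i$ and the statements "$a_i\to b_i$ or $a_j\to b_j$" for all $i\ne j$. A DAG with one reversed edge is verified by one query, but every deterministic strategy needs $k$ queries on some such DAG.

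Our results assume a correct CPDAG, correct knowledge and error-free experiments. Theorem 3 also assumes single-variable interventions of equal cost. We do not know the best deterministic ratio when each experiment may target several variables.

## Appendix A Proofs

### A.1 Preliminaries

Fix an instance with true member $D$. Subsets of admissible sets are admissible, and every parent set is a clique that $D$ orders totally. Reversing $x\to y$ enlarges only the parent set of $x$. Hence
$$x\to y\text{ is free}\iff pa(y)=pa(x)\cup\{x\}\ \text{ and }\ pa(x)\cup\{y\}\text{ is admissible for }x.\tag{1}$$

The tree in the first lemma is the Hasse diagram used by Choo and Shiragur (2023). The lemma applies to every member.

**Lemma 1.**

1. *$de(v)$ is the component of $U-pa(v)$ that contains $v$.*
2. *$T$ is a rooted spanning tree with the same ancestor relation as $D$. The components of $T-v$ are $V\setminus de(v)$, if nonempty, and the components of $U[de(v)\setminus\{v\}]$.*
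3. *A set $P$ is connected in $T$ if and only if $U[P]$ is connected and $P$ contains every directed path of $D$ whose ends lie in $P$.*

*Proof.* (1) We show that every parent of $w\in de(v)$ lies in $de(v)\cup pa(v)$, by induction along a directed path $v\to\dots\to w'\to w$. A parent of $w$ other than $w'$ is adjacent to $w'$. It is therefore either a child of $w'$, and so in $de(v)$, or a parent of $w'$, to which the induction hypothesis applies. Thus $N(de(v))\subseteq pa(v)$. Moreover, $de(v)$ is connected and avoids $pa(v)$.

(2) By (1), a source is an ancestor of every vertex, so it is unique. If $p$ is the last parent of $w$, all other parents of $w$ are parents of $p$. Hence $an(w)=an(p)\cup\{w\}$, which proves the first assertion. Every edge of $U$ joins a vertex to one of its ancestors, so no edge joins two different subtrees below $v$. This gives the second assertion.

(3) The vertices of a directed path lie on the $T$-path between its ends, which proves necessity. Conversely, the $T$-path between the ends of any edge of $U[P]$ is directed, so it lies in $P$. ∎

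**Lemma 2.** *Every connected component of a removable set is removable in the inherited order. If $Z$ is connected and removable with last vertex $z$, then some member $A$ satisfies*
$$Z=de_A(z),\qquad N(Z)=pa_A(z)=N(z)\setminus Z.$$

*Proof.* Restricting a removal sequence to one component does not change which neighbors of its vertices have already been removed. This proves the first assertion.

For every nonempty $R$, a sink of $D[R]$ is a potential leaf of $R$. So a removal sequence for $Z$ extends to one for $V$. Direct each edge toward the end removed first. The result $A$ is acyclic and has admissible parent sets, so it is a member. No edge of $A$ leaves $Z$, and $pa_A(z)=N(z)\setminus Z$. Lemma 1(1), applied to $A$, now gives $Z=de_A(z)$ and $N(Z)=pa_A(z)$. ∎

**Lemma 3.** *Let $v_1,\dots,v_j$ be a removal sequence and let $R_i=V\setminus\{v_1,\dots,v_{i-1}\}$. If $i$ is the least index for which $v_i$ has a child in $R_i$, then $D$ has a free edge $v_i\to y$ with $y\in R_i$. In particular, if an edge of $D$ leaves a removable set, that set contains the tail of a free edge.*

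*Proof.* By minimality of $i$, the set $R_i$ is ancestral. Put $x=v_i$ and $C=N(x)\cap R_i$. Then $C$ is admissible for $x$ and contains $pa(x)$. Let $y$ be the first child of $x$ in the clique $C$.

Every parent of $x$ is adjacent to $y$, and hence is a parent of $y$. A parent of $y$ other than $x$ lies in $R_i$ and is adjacent to $x$, so it lies in $C$. By the choice of $y$ it is not a child of $x$, so it is a parent of $x$. Thus $x\to y$ is covered. Since $pa(x)\cup\{y\}\subseteq C$, the edge is free by Equation (1). ∎

**Lemma 4.** *Let $S$ be ancestral in $D$. If a member $A$ differs from $D$ on an edge inside $S$, then $D$ has a free edge inside $S$ that is reversed in $A$.*

*Proof.* Remove $V\setminus S$ in a reverse topological order of $D$, and then remove $S$ in a reverse topological order of $A$. When $v$ is removed, its remaining neighbors lie in $pa_D(v)$ if $v\notin S$, and in $pa_A(v)$ if $v\in S$. So this is a removal sequence. No vertex outside $S$ has a remaining $D$-child when it is removed, but by assumption some vertex of $S$ does. Lemma 3 gives a free edge $x\to y$ inside $S$ with $y\in pa_A(x)$. ∎

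### A.2 Proof of Theorem 1

Choose a chain component on which the two members differ, and apply Lemma 4 with $S=V$. Reversing the resulting free edge lowers $\delta$ by one. The theorem follows by induction. ∎

### A.3 Proof of Theorem 2

(1) If a free edge is not cut, its reversal agrees with $D$ on all cut edges. Conversely, by Theorem 1 every other member reverses some free edge of $D$.

(2) The tail of a covered edge is the last parent of its head, so the free edges in each chain component are edges of $T$. By (1), $\nu_K(D)$ is the vertex cover number of this forest. By König's theorem it equals the matching number.

(3) An edge that is free in $[G^*,K]$ is free in $[H]$. If an edge is free only in $[H]$, its reversal violates a residual clause. It is then the only edge of $D$ from the tail of that clause into its head set. So there are at most $|K_{\rm res}|$ such edges.

(4) A free edge of any member is undirected in $H$. Conversely, two members disagree on any given undirected edge of $H$. By Theorem 1, that edge is free in some member on the way from one to the other. Now apply (1). The same criterion holds for $[H]$, which is defined by clauses with one head and also has MPDAG $H$. ∎

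### A.4 Proof of Proposition 1

This is a version, with clauses, of the decomposition into interventional chain components (Hauser and Bühlmann, 2014).

By Lemma 1, the answer at $q$ determines $de(q)$ and the components of $T-q$. Two unqueried vertices lie in the same piece exactly when they lie in the same component of $T-q$ for every $q\in Q$. So the pieces are known. If an edge joins different pieces, some $q\in Q$ lies on the directed $T$-path between its ends. Its head is then the end that lies in $de(q)$. Edges at queried vertices are observed directly.

Fix a piece $W$. For $v\in W$, the clique $O(v)=pa(v)\setminus W$ is known. Give $I_W$ the following clauses with tail $v$:

- $v\xrightarrow{\rm or}S\cap W$, for every clause $v\xrightarrow{\rm or}S$ of $I$ with $S\setminus W\subseteq O(v)$;
- $v\xrightarrow{\rm or}\{u\}$, for every $u\in N(v)\cap W$ that is not adjacent to all of $O(v)$.

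A set $P\subseteq N(v)\cap W$ is then admissible in $I_W$ exactly when $P\cup O(v)$ is admissible in $I$. Hence $D[W]$ is a member. Every vertex of $W$ except the top one has its last parent in $W$, so the tree of $D[W]$ is $T[W]$.

By Equation (1), a free edge of $D$ inside $W$ is free in $I_W$. Conversely, let $x\to y$ be free in $I_W$. Then $pa(x)\cup\{y\}$ is admissible in $I$. In particular it is a clique, so $O(x)\subseteq O(y)$. A vertex $z\in O(y)$ is an ancestor of $y$ that is not on the $T$-path from $x$ to $y$, since that path lies in $W$. So $z$ is an ancestor of $x$. It is also adjacent to $x$, as both are parents of $y$, and hence $z\in O(x)$. Thus $x\to y$ is covered in $D$, and it is free by Equation (1). ∎

### A.5 Proof of Proposition 2

(1) A core of $I$ that avoids $Q$ lies in a single piece. It meets a free edge inside $W$, so this piece is $W$. By Proposition 1 it is a core of $I_W$, and therefore it meets $Q'$.

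(2) Put $X=Z\cup N(Z)$ and take $A$ from Lemma 2. Both $A[X]$ and $D[X]$ are members of $I\langle Z\rangle$, and they differ on the edge of $D$ that leaves $Z$. So $I\langle Z\rangle$ is open. It suffices to show that if $P$ is a core of $I$, then $P\cap X$ is a core of $I\langle Z\rangle$.

*Connectedness.* A path in $U[P]$ between vertices of $X$ can leave and re-enter $X$ only at vertices of $N(Z)$. This set is a clique by Lemma 2, so each such excursion can be replaced by an edge. Hence $U[P\cap X]$ is connected. Directed paths of $D[X]$ with ends in $P\cap X$ lie in $P\cap X$. By Lemma 1(3), $P\cap X$ is connected in the tree of $D[X]$.

*Free edges.* Let $x\to y$ be free in $I\langle Z\rangle$. A set that is admissible in $I\langle Z\rangle$ is admissible in $I$. So if neither $x$ nor $y$ has a parent outside $X$, the edge is free in $I$ by Equation (1), and $P$ meets it.

Otherwise, let $v=y$ if $y$ has a parent outside $X$, and let $v=x$ if it does not. We show that $I$ has a free edge inside $de(v)$ and a free edge inside $an(v)$. Then $P$ meets both sets, and since it is connected in $T$, it contains $v$.

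Since $v$ has a parent outside $X$, it lies in $N(Z)$. That parent has no neighbor in $Z$, and $pa(v)$ is a clique, so $v$ has no parent in $Z$. By Lemma 1(1), $Z\subseteq de(v)$. By Lemma 3, $Z$ contains the tail of a free edge of $I$, and this edge lies inside $de(v)$.

The directed edges of the MPDAG of $I$ inside $X$ are clauses of $I\langle Z\rangle$, so the free edge $x\to y$ is not among them. Some member of $I$ therefore reverses it. By Lemma 4, $I$ has a free edge $e$ inside $an(y)$. If $v=y$, we are done. If $v=x$, then $pa(y)=(pa(x)\cap X)\cup\{x\}$, so $x\to y$ is the last edge of the $T$-path from the root to $y$. It is not covered in $D$, because $x$ has a parent outside $X$ and $y$ does not. Hence $e$ is an earlier edge of that path, and it lies inside $an(x)$. ∎

### A.6 Proof of Proposition 3

We first count cliques.

**Lemma 5.**

1. *$r(S)\le c(S)\le r(V)$ for every nonempty $S\subseteq V$.*
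2. *If $Z=de_A(z)$ for a member $A$, then $r(Z\cup N(Z))\le c(Z)$ and $r(V\setminus Z)\le r(V)-c(Z)+1$.*
3. *The pieces $W$ of any set of queries satisfy $\sum_W(r(W)-1)\le r(V)-1$.*

*Proof.* Every maximal clique of $U[S]$ has the form $M\cap S$ for a maximal clique $M$ of $U$. This gives (1).

In (2), $N(Z)\cup\{z\}=pa_A(z)\cup\{z\}$ is a clique. So every maximal clique of $U[Z\cup N(Z)]$ meets $Z$, which gives the first bound. If $M$ meets $Z$, then $M\setminus Z$ lies in the clique $N(Z)$, and it can be maximal in $U[V\setminus Z]$ only if it equals $N(Z)$. This gives the second bound.

For (3), it suffices by Proposition 1 to treat a single query $q$. No clique meets two different pieces below $q$. So by (1), these pieces contribute at most $c(de(q))-1$ in total, which also holds if there are none. By (2), the remaining piece, if any, contributes at most $r(V)-c(de(q))$. ∎

*Proof of Proposition 3.* The set $E$ is removable, and every component $Z$ of $U[E]$ has $c(Z)\le m$. Since $c(V)>m$, the set $R$ is nonempty, so it has a potential leaf. Statement (1) follows from Lemmas 2 and 5(2).

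Suppose now that no queried vertex has a parent in $E$, and let $x$ be queried. By Lemma 2, $Z_x$ is removable and is the component of $U-(N(x)\cap R)$ containing $x$. Since $pa(x)\subseteq N(x)\cap R$, Lemma 1(1) gives
$$Z_x\subseteq de(x),\qquad\text{with equality if }pa(x)=N(x)\cap R.\tag{2}$$
Moreover $c(Z_x)\ge m+1$, because the loop has stopped.

After Split$(x)$, the pieces below $x$ are components of $U[E]$ by Equation (2), so each has at most $m$ maximal cliques. By Lemma 5(2), $r(V\setminus Z_x)\le r(V)-m$. This proves statement (2).

After Done, every queried vertex has a child in $R$. A sink of $D[R]$ is then another potential leaf, so two vertices $x,x'$ were queried. An edge of $D$ leaves $Z_x$, and an edge of $D$ leaves $Z_{x'}$. By Lemma 3 and Equation (2), there is a free edge inside $de(x)$ and one inside $de(x')$. Let $P$ be a core.

If neither of $x,x'$ is an ancestor of the other, then $P$ meets the disjoint subtrees $de(x)$ and $de(x')$, so it contains $x$.

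Otherwise, say that $x$ is an ancestor of $x'$. As $x'\notin Z_x$, a directed path from $x$ to $x'$ contains an edge leaving $Z_x$. This edge lies inside $an(x')$, and it is reversed in the member that Lemma 2 provides for $Z_x$. By Lemma 4 there is a free edge inside $an(x')$. Thus $P$ meets both $an(x')$ and $de(x')$, so it contains $x'$. This proves statement (3). ∎

### A.7 Proof of Proposition 4

The two ends of a free edge always form a productive set. This settles the cases in which $D$ becomes known, and they use at most four queries. For the other cases we use induction on $r=r(V)$.

Let $r=1$, so that $U$ is complete and $T$ is a path. A unique potential leaf of $R$ is the sink of $A[R]$ for every member $A$. Since there are at least two members, step 1(a) reaches a set with two potential leaves. Let $x$ be the queried vertex that is a parent of the other. Applying Lemma 3 to the deleted vertices followed by $x$ shows that $x$ is the tail of a free edge.

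If a piece is open, the same argument and Proposition 1 show that step 1(b) queries another tail $x'\ne x$ of a free edge. Let $v$ be the later of $x$ and $x'$. One of the two free edges lies inside $an(v)$ and the other inside $de(v)$, so every core contains $v$. Four queries have been made.

Let $r\ge2$. The probe makes at most two queries, and after Done they are productive. By Proposition 3 and Lemma 5(1), any recursive call is made on an open instance with at most $\lceil r/2\rceil$ maximal cliques. By induction and Proposition 2, the queries made in total are productive for $I$. The bound on their number follows from $\lceil\log_2\lceil r/2\rceil\rceil=\lceil\log_2r\rceil-1$. ∎

### A.8 Proof of Theorem 3

Correctness follows from Proposition 1. Every step queries a new vertex, so there are at most $n$ steps. Each takes polynomial time by (F3), since the maximal cliques of a chordal graph can be listed in polynomial time and every derived instance has at most $|K|+n^2$ distinct clauses. If $\nu=0$, no piece is open and no query is made. Assume $\nu\ge1$.

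Call a step a *split step* if the probe called directly by Algorithm 3 returns Split. By Propositions 2–4, the queries of every other step are productive for $I_W$.

*Productive steps.* Let $\mu(W)$ be the matching number of the free edges inside $W$, and put
$$\Phi=\sum_{W\text{ open}}\bigl(2\mu(W)-1\bigr).$$
Initially $\Phi\le2\nu-1$ by Theorem 2(2), and $\Phi\ge1$ as long as a piece is open. Suppose that a step replaces $W$ by pieces of which $W_1,\dots,W_j$ are open. Since $\sum_i\mu(W_i)\le\mu(W)$, the value of $\Phi$ does not increase, and it decreases if $j\ne1$.

If $j=1$ and the step is productive, then $W_1$ is not a core of $I_W$, because it avoids the queries. So $W_1$ misses both ends of some free edge inside $W$, and $\mu(W_1)\le\mu(W)-1$. Hence every productive step decreases $\Phi$. With Proposition 4, this also proves the simpler bound stated in Section 3.3.

*Split steps.* Fix $k$ and its threshold $m$. Let $\Psi$ be the sum of $r(W)-1$ over the pieces with $r(W)>m$. By Lemma 5, $\Psi\le\rho$ and $\Psi$ never increases. By Proposition 3(2), a split step decreases $\Psi$ by at least $m$. So at most $\rho/m\le k$ of the $2k$ steps are split steps. If all $2k$ steps are performed, at least $k$ of them are productive.

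*Total cost.* If a query is made for the value $k$, then at least $1+2+\dots+k/2=k-1$ productive steps were made for smaller values. Hence $1\le2\nu-1-(k-1)$, that is, $k<2\nu$. Each step for this value makes at most
$$2\lceil\log_2m\rceil+6\le2\log_2(1+\rho/k)+8$$
queries. Let $k_0$ be the power of two with $\nu\le k_0<2\nu$, and let $L=\log_2(1+\rho/\nu)$. For $k=2^{-i}k_0$ we have $\log_2(1+\rho/k)\le L+i$. The number of queries is therefore at most
$$\sum_{i\ge0}2k_0\,2^{-i}(2L+2i+8)=8k_0(L+5)\le16\nu(L+5).\qquad∎$$

### A.9 Proof of Theorem 4

We take disjoint copies of the path example of Choo et al. (2022). Let $K=\varnothing$, and let $G^*$ consist of $\nu$ undirected paths. Choose their numbers of vertices $\ell_i\ge2+\lfloor\rho/\nu\rfloor$ so that $\sum_i(\ell_i-2)=\rho$.

A member is a choice of one source in each path. Its free edges are the edges leaving the sources, so its verification number is $\nu$. A query has at most three possible answers. For any fixed outcome of the random choices, a correct strategy is thus a ternary decision tree with $\prod_i\ell_i$ leaves. Their average depth is at least $\sum_i\log_3\ell_i$. Averaging over the random choices proves the theorem. ∎
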